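# On the optimal weight of periodic elastic plates under pointwise stress constraints

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We determine the least weight of a periodically perforated isotropic plate that carries one prescribed mean in-plane stress and obeys a stress constraint at every point. The designs have Lipschitz boundaries. The stress criterion is compact, convex and isotropic, and satisfies a monotonicity condition met by the criteria of von Mises, Tresca, Rankine and Mohr–Coulomb. For loads in the interior of the criterion, the least weight is that of *plastic* design under one additional constraint: the trace of the stress must lie between the two uniaxial strengths. If the trace of the load is not strictly between them, no material can be removed. Finitely many elliptic holes per cell suffice to approach the infimum.

Any positive tolerance on the duality gap of the equilibrium problem removes the additional constraint. This identifies the criteria for which such a relaxation gives the correct weight; those of von Mises and Tresca are not among them. We also find the infimum of the stress concentration over all finite systems of elliptic holes in an infinite plate.

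KEY WORDS: topology optimization; stress constraints; ε-perturbation; plastic design; stress concentration; homogenization

## 1. INTRODUCTION

Evgrafov and Patriksson [1] regularize stress constrained truss design by keeping the stress constraints exact and allowing a duality gap ε in the equilibrium problem. They observe that numerical methods tend to do this in any case, and prove that the optimal solutions converge as ε ↓ 0 for a fixed ground structure.

In a continuum the design may become finer as ε decreases, and a small error in energy need not be a small error in peak stress. To decide whether the relaxation remains valid, one needs the optimal weight of the *unrelaxed* problem. We compute it for plane periodic designs under one load case.

### 1.1. Equilibrium problem

Let $X$ be the torus $\mathbb T^2=\mathbb R^2/\mathbb Z^2$ or the plane. Let $\mathbb S$ be the space of symmetric $2\times2$ matrices with the Frobenius norm. We write $a\odot n$ for the symmetrized tensor product, $e(u)$ for the symmetrized gradient, and $\operatorname{cof}\sigma=(\operatorname{tr}\sigma)I-\sigma$. Locally, a divergence-free field has the form $\operatorname{cof}\nabla^2\varphi$, where $\varphi$ is an Airy function.

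A *cluster* is a non-empty finite union of disjoint closed solid ellipses. A *perforation* is $X$ itself or the complement of a cluster.

A *stress field on* $\omega\subset X$ *under the load* $\Sigma\in\mathbb S$ is a field $\sigma$ that is divergence-free in $X$, vanishes off $\omega$, and satisfies $\sigma-\Sigma\in L^2$. On the torus its mean must also equal $\Sigma$. Let $\Pi_\omega$ be the orthogonal projection of $L^2(X;\mathbb S)$ onto the stress fields on $\omega$ under zero load.

The compliance $A$ is isotropic and positive definite, so $A\sigma$ is a positive multiple of $\sigma-\nu\operatorname{cof}\sigma$. Since $\operatorname{cof}\sigma=e(\nabla\varphi)$, the *elastic stress*, which minimizes the complementary energy, is characterized by $\Pi_\omega(\sigma-\Sigma)=0$. More generally, a stress field *has the eigenstrain* $r$ if

$$\Pi_\omega(\sigma-\Sigma+r)=0.\tag{1}$$

### 1.2. Weight minimization problem

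The stress criterion is a compact, convex, rotation invariant set $K\subset\mathbb S$ with $0\in\operatorname{int}K$. Its uniaxial strengths $\underline\sigma<0<\bar\sigma$ are the endpoints of $\{a\mid \operatorname{diag}(a,0)\in K\}$. We assume throughout that

$$\operatorname{diag}(a,b)\in K,\quad a\ge0\ge b\quad\Longrightarrow\quad a\le\bar\sigma,\quad b\ge\underline\sigma .\tag{2}$$

That is, a lateral stress of the opposite sign does not raise the strength. We put

$$K^\flat:=\{\sigma\in K\mid \underline\sigma\le\operatorname{tr}\sigma\le\bar\sigma\}.$$

A *design* is an open set $\omega\subset\mathbb T^2$ with Lipschitz (possibly empty) boundary. We compare three optimal values.

- $w(\Sigma)$ is the infimum of $|\omega|$ over the designs whose elastic stress exists and lies in $K$ almost everywhere.
- $w^\varepsilon(\Sigma)$ is the infimum of $|\omega|$ over the designs that admit a $K$-valued stress field $\sigma$ and an affine-plus-periodic $u\in H^1_{\rm loc}$ with

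$$\tfrac12\int A\sigma:\sigma+\tfrac12\int_\omega A^{-1}e(u):e(u)-\Sigma:\int e(u)\le\varepsilon .\tag{3}$$

- The *plastic weight* $p(K,\Sigma)$ is the infimum of $|\{\sigma\ne0\}|$ over all measurable, divergence-free $\sigma:\mathbb T^2\to K$ with mean $\Sigma$. It involves no compatibility condition.

The left-hand side of (3) is the duality gap used in Reference [1]. It equals $\frac12\int_\omega A^{-1}(e(u)-A\sigma):(e(u)-A\sigma)$.

### 1.3. The hidden constraint

Our main result, Theorem 4.7, states that for non-zero $\Sigma\in\operatorname{int}K$ and every $\varepsilon>0$,

$$w(\Sigma)=\begin{cases}p(K^\flat,\Sigma),&\underline\sigma<\operatorname{tr}\Sigma<\bar\sigma,\\ 1,&\text{otherwise,}\end{cases}\qquad\qquad w^\varepsilon(\Sigma)=p(K,\Sigma).\tag{4}$$

The necessity of the bound on the trace comes from a classical maximum principle. The substance of (4) is that elasticity imposes *no other* restriction on the optimal weight, even when the stress is bounded along the edge of every hole.

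## 2. PREVIOUS RESULTS

### 2.1. Stress constraints in topology optimization

For a truss under one load, elastic and plastic design give the same weight [2]. Singular optima of trusses can be reached by relaxing either the stress constraints [3] or the equilibrium constraint [1]. Plastic design of continua and its relaxation were studied by Kohn and Strang [4].

Duysinx and Bendsøe [5] derived a stress constraint for porous material from the stresses in the layers of rank-two laminates. This leaves out the regions where the layers meet. Lipton [6] developed bounds on local stresses in terms of macroscopic variables and cell problems. The periodic design problem continues to be treated numerically; see, for example, Reference [7].

### 2.2. Optimal holes and extremal microstructures

Holes of equal strength [8], their optimality through the maximum principle [9], and their periodic counterparts [10] concern loads whose principal stresses have the same sign. For shear, the best single hole has been sought numerically [11]. Shielding one hole by others is an old engineering device [12]. We know of no earlier determination of the optimal value for general loads and an unrestricted number of holes.

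Without pointwise stress bounds, the attainable pairs of mean stress and mean strain are known [13, 14]. The idea of thin walls that carry a given stress but otherwise slip freely is taken from References [14, 15]. We also borrow successive corrugations from Nash [16] and equivalent eigenstrains from Eshelby [17].

## 3. CLASSICAL TOOLS

### 3.1. Projections and clusters

The operator $\Pi:=\Pi_{\mathbb R^2}$ is the Fourier multiplier $E\mapsto(t\cdot Et)\,t\otimes t$, where $t=\xi^\perp/|\xi|$. Away from the origin its kernel $G$ is even and homogeneous of degree $-2$, with zero mean on circles. If $N:G(\cdot)E$ vanishes identically, then $(t\cdot Nt)(t\cdot Et)$ is constant on the unit circle. Hence

$$N,E\neq0,\quad N:G(\cdot)E\equiv0\quad\Longrightarrow\quad N,E\in\mathbb RI.\tag{5}$$

The kernel of $\Pi_{\mathbb T^2}$ is smooth away from the origin, and near the origin it differs from $G$ by a smooth function.

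Let $\omega$ be a perforation, and let $F$ be smooth on $\bar\omega$ with compact support. Then $\Pi_\omega F=F-e(v)$ on $\omega$, where $v$ solves a traction problem. By the Schauder estimates [18], $v$ is smooth on $\bar\omega$ and

$$\|\Pi_\omega F\|_\infty\le C\|F\|_{C^{1/2}(\bar\omega)}.\tag{6}$$

Here $C$ depends on $\omega$ and on a bounded set containing the support.

Call a field *regular* if it is divergence-free with harmonic trace. The second property is equivalent to orthogonality to all $\operatorname{cof}\nabla^2\psi$ with $\psi\in C_c^\infty$. Regular fields have biharmonic components, so uniformly bounded families of them are normal. Let $B_\rho$ denote the disc of radius $\rho$ about the origin.

**Lemma 3.1**

For each cluster $D\subset B_1$ there is a linear map $g\mapsto\mu_D(g)$, from bounded regular fields on $B_2$ to fields supported in $D$, such that

$$\Pi\mu_D(g)=g\ \text{ on }D,\qquad \|\mu_D(g)\|_\infty+\|\Pi\mu_D(g)\|_\infty\le C_D\sup_{B_{3/2}}|g|.$$

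The elastic stress of $\mathbb R^2\setminus D$ is $\Sigma-\Pi\mu_D(\Sigma)$. The *polarization* $M_D\Sigma:=\int\mu_D(\Sigma)$ defines a symmetric positive definite map. Moreover, $\int\mu=M_D\Sigma$ for every $\mu\in L^2$ supported in $D$ with $\Pi\mu=\Sigma$ on $D$.

*Proof*

Cut off the Airy function of $g$, normalized to vanish to first order at $0$. This gives a divergence-free $\tilde g$ supported in $B_{5/4}$ and equal to $g$ on $B_1$. With $\omega=\mathbb R^2\setminus D$, the field $\zeta=\tilde g-\Pi_\omega\tilde g$ equals $g$ on $D$ and has the form $e(v)$ on $\omega$.

Normalize $v$ modulo rigid motions, extend it into $D$ by a fixed extension operator, and put $\mu_D(g)=\zeta-e(v)$. Then $\Pi\mu_D(g)=\zeta$, and the bounds follow from the Schauder estimates. Also $\Pi_\omega\zeta=0$, which identifies the elastic stress.

For $\mu$ as in the statement and any $\Sigma'\in\mathbb S$,

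$$\Sigma':\int\mu=\int\Pi\mu_D(\Sigma'):\Pi\mu=\Sigma:M_D\Sigma'.$$

This gives the remaining claims. □

By scaling, $M_D$ is defined for every cluster.

### 3.2. The ellipse of equal strength

Let $D$ be the ellipse with semi-axes $l$ and $l\tau$ along the coordinate axes. Its logarithmic potential $V$, with $\Delta V=1_D$, coincides in $D$ with $q=(\tau x_1^2+x_2^2)/(2+2\tau)+\text{const}$. The function $\varphi_\tau=q-V$ is $C^{1,1}$, vanishes on $D$, and satisfies $\Delta\varphi_\tau=1$ outside.

On $\partial D$ its exterior Hessian is $n\otimes n$. The maximum principle for the holomorphic function $\partial_z^2\varphi_\tau$ therefore gives $0\le\nabla^2\varphi_\tau\le I$. Outside $D$ we have $\operatorname{cof}\nabla^2\varphi_\tau=e(x-\nabla\varphi_\tau)$, so this is the elastic stress under the load $\operatorname{diag}(1,\tau)/(1+\tau)$. Finally, $\varphi_\tau\to x_2^2/2$ in $C^1_{\rm loc}$ as $\tau\downarrow0$.

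### 3.3. The maximum principle

For smooth holes the following argument is classical (cf. Reference [9]).

**Proposition 3.2**

If the elastic stress of a design $\omega\ne\mathbb T^2$ lies in $K$, then it lies in $K^\flat$.

*Proof*

The function $\operatorname{tr}\sigma$ is bounded and harmonic in $\omega$. On a Lipschitz domain such a function has non-tangential limits almost everywhere for harmonic measure, and is represented by them [19]. Harmonic measure is absolutely continuous with respect to length [20]. It thus suffices to bound a non-tangential limit $h$ at a boundary point $x_0$ that has a normal $n$.

As $\rho\downarrow0$, a subsequence of $\sigma(x_0+\rho\,\cdot)$ converges weakly-* to a divergence-free $K$-valued field. The limit vanishes on one half-plane and has trace $h$ on the other. Averaging over translations along the dividing line produces a field $\tilde\sigma$ with the same properties that depends only on $x\cdot n$. Then $\tilde\sigma n$ is constant, hence zero. So $\tilde\sigma$ is uniaxial, and $\underline\sigma\le h\le\bar\sigma$. □

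## 4. A NEW CONSTRUCTION OF FEASIBLE DESIGNS

### 4.1. Motivation

We turn a plastic stress field into an elastic one in two stages. First, thin elliptic holes make the error in the constitutive law *uniformly* small. This is not yet enough, because the constant in (6) depends on the holes. The second stage removes the error *exactly*, by a dilute array of clusters.

The second stage needs a safe cluster at every stress value that occurs. Initially such clusters are available only for small stresses and for definite stresses. We obtain the others by applying both stages in the infinite plane.

### 4.2. Absorbing a strain that does no work

Fix $\delta>0$, and put

$$\sigma_u=\tfrac\delta2\, e_1\otimes e_1,\qquad\mathcal A=\{\sigma\mid\delta/4\le|\sigma|\le\delta\}.$$

A *law* is a smooth $\mathbb S$-valued map $\Psi$ on an open set containing $\{|\sigma|\le\delta\}$. On this ball it is required to be linear and to act on trace-free matrices as multiplication by a scalar $a_\Psi$.

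**Proposition 4.1 (Absorption)**

Let $\mathcal W\ni\sigma_u$ be a bounded open subset of $\mathbb S$, diffeomorphic to $\mathbb R^3$, with $0\notin\overline{\mathcal W}$. Let $\Psi$ be a law whose domain contains $\overline{\mathcal W}$. Let $U\subset X$ be bounded, open and connected. Let $\sigma$ be divergence-free and smooth on $\bar U$, with $\sigma(x)\in\mathcal W$ for all but finitely many $x\in\bar U$. Suppose that $R\in C_c^\infty(U;\mathbb S)$ and $\int\sigma:R=0$.

Then for every $c>0$ there are a cluster $D\subset U$ (or $D=\emptyset$), a function $\psi\in C^{1,1}_c(U)$ and a field $v\in C_c^\infty(U;\mathbb R^2)$ with the following properties. The field $\sigma'=\sigma+\operatorname{cof}\nabla^2\psi$ vanishes on $D$. On $U\setminus D$ it is smooth up to the boundary, takes values in $\overline{\mathcal W}\cup\mathcal A$, and satisfies

$$|\Psi(\sigma')-\Psi(\sigma)-R-e(v)|<c.\tag{7}$$

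We first treat a nearly uniaxial stress.

**Lemma 4.2**

Let $\sigma$ be smooth, divergence-free and positive definite on an open set $\Gamma$, with $|\sigma-\sigma_u|<\eta$. Let $R\in C_c^\infty(\Gamma;\mathbb S)$ satisfy $\sigma:R=0$ pointwise. If $\eta$ is small, the conclusion of Proposition 4.1 holds in $\Gamma$ with $c=C\eta$ and with values in $\mathcal A$. The constant $C$ and the threshold for $\eta$ depend only on $\delta$ and $\Psi$.

*Proof*

*Step 1: uniaxial strips.* Let $n=(1,\pm1)$ and $s=n^\perp$, and let $1/\ell$ be a large integer. Let $\varphi$ be a local Airy function. Near the line $x\cdot n=k\ell$, define $\varphi^k$ by

$$\varphi^k(x+t\sigma(x)n)=\varphi(x)+t\,\nabla\varphi(x)\cdot\sigma(x)n\qquad(x\text{ on the line}).$$

Since $(\nabla^2\varphi\, s)\cdot\sigma n=0$, the gradient of $\varphi^k$ equals $\nabla\varphi(x)$ along each of these rays. Thus $\det\nabla^2\varphi^k=0$.

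The difference $\varphi^k-\varphi$ is independent of the choice of $\varphi$. Its Taylor expansion about the line starts with $-\frac\gamma2(x\cdot n-k\ell)^2$, where $\gamma=\det\sigma/(n\cdot\sigma n)=O(\eta)$. Where $\sigma$ is uniaxial on an open set, its stress lines are straight and $\nabla\varphi$ is constant along them. There $\varphi^k=\varphi$ near the line.

Take $\zeta\in C_c^\infty(-\frac12,\frac12)$ equal to $1$ on $J=(-\frac14,\frac14)$, and a cut-off $\chi\in C_c^\infty(\Gamma)$ equal to $1$ near $\operatorname{supp}R$. Add $\chi\sum_k\zeta(x\cdot n/\ell-k)(\varphi^k-\varphi)$ to $\varphi$. The new stress is

$$\sigma-\chi\,h(x\cdot n/\ell)\,\gamma\, s\otimes s+O(\ell),\tag{8}$$

where $h$ is the periodic extension of $(\theta^2\zeta(\theta)/2)''$ and has mean zero. Near $\operatorname{supp}R$ the new stress is exactly uniaxial on the strips $x\cdot n/\ell\in J+\mathbb Z$.

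Apply this operation with $n_1=(1,1)$ and spacing $\ell_1$ to obtain $\sigma^1$. Apply it again to $\sigma^1$, with $n_2=(1,-1)$ and $\ell_2\ll\ell_1$, to obtain $\sigma^2$. Both fields are within $C\eta$ of $\sigma_u$.

*Step 2: moving $R$ into the strips.* Let $Q_1,Q_2,Q_3$, which are functions of $\sigma$, form the basis dual to $s_1\otimes s_1,\ s_2\otimes s_2,\ \sigma$. Then $R=\alpha_1Q_1+\alpha_2Q_2$. Let $m$ be smooth and 1-periodic, with mean $1$ and support in $J+\mathbb Z$. Put $m_i=m(x\cdot n_i/\ell_i)$. By (8),

$$\alpha_1Q_1(\sigma^1)+m_1\alpha_2Q_2(\sigma^1)-R=h\gamma\alpha_1Q_3(\sigma)+(m_1-1)\alpha_2Q_2(\sigma)+O(\ell_1).$$

The matrices $Q_2$ and $Q_3$ are orthogonal to $s_1\otimes s_1$. The main term on the right therefore has the form $a(x,x\cdot n_1/\ell_1)\odot n_1$, with $a$ of mean zero in its second argument. Integrating in that argument shows that it equals $e(v_1)+O(\ell_1)$, with $v_1\in C_c^\infty(\Gamma)$.

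In the same way,

$$m_2\alpha_1Q_1(\sigma^2)-\alpha_1Q_1(\sigma^1)=e(v_2)+O(\ell_2).$$

For small $\ell_2$ we have $\sigma^2=\sigma^1$ near $\operatorname{supp}(m_1\alpha_2)$. Hence $R+e(v_1+v_2)$ is uniformly as close as we wish to

$$\tilde R=m_2\alpha_1Q_1(\sigma^2)+m_1\alpha_2Q_2(\sigma^2).$$

This field is orthogonal to $\sigma^2$ and has compact support in the interior $\Gamma_0$ of $\{x\in\Gamma\mid\det\sigma^2=0\}$.

*Step 3: slits.* The stress lines in $\Gamma_0$ are straight and nearly horizontal. Their lengths are $O(\ell_1)$, because any longer segment of such a direction contains a point left unchanged by both operations, where $\det\sigma^2>0$. Let $n(x)$ be their normal, scaled to have second component $1$. Then $\tilde R=a\odot n$ with $a\in C_c^\infty(\Gamma_0)$.

Fix a compact neighbourhood $S\subset\Gamma_0$ of $\operatorname{supp}a$. For small $\ell$, choose finitely many disjoint closed segments of stress lines in $\Gamma_0$, ending outside $S$, that meet every vertical segment of length $\ell$ in $S$. We call them slits.

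Near $\operatorname{supp}a$, let $y(x)\le\ell$ be the vertical distance from $x$ down to the next slit. The field $v_3=-ya$ is smooth off the slits and up to either side of them, and it vanishes near their ends. Since $\nabla y=n+O(\ell)$, we have $\tilde R+e(v_3)=O(\ell)$ off the slits.

*Step 4: opening the slits.* Take coordinates in which a slit is $[-l,l]\times\{0\}$. Near it, an Airy function of $\sigma^2$ has the form $\varphi=\rho(x_1)x_2^2/2+O(|x_2|^3)$, with $\rho=\delta/2+O(\eta)$. Let $\xi=\xi_1(x_1)\xi_2(x_2/\kappa)$ be a cut-off equal to $1$ near the slit. Choose these cut-offs with disjoint supports for different slits.

Replace $\varphi$ by $(1-\xi)\varphi+\xi\rho\varphi_\tau$, with $\varphi_\tau$ from Section 3.2. For small $\tau$, the new stress $\sigma'$ vanishes on an ellipse that contains the slit. Outside the ellipse $\psi_\tau=\varphi_\tau-x_2^2/2$ is harmonic, and $\psi_\tau\to0$ in $C^1_{\rm loc}$. Thus, as $\tau\downarrow0$,

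$$\sigma'=\sigma^2-\xi\rho\nabla^2\psi_\tau+O(\kappa)+o(1).$$

On $\operatorname{supp}\xi$, up to such errors, $\sigma'$ is positive semidefinite with trace $\rho$. It therefore lies in $\mathcal A$. With $v_4=-a_\Psi\xi\rho\nabla\psi_\tau$ we obtain

$$\Psi(\sigma')-\Psi(\sigma^2)=e(v_4)+O(\kappa)+o(1).$$

Finally, $|\Psi(\sigma^2)-\Psi(\sigma)|\le C\eta$. Take $v=v_1+v_2+v_3+v_4$ outside the ellipses, and extend it smoothly into them. □

*Proof of Proposition 4.1*

Fix $\eta$ so that Lemma 4.2 applies with $C\eta<c/2$. Choose $R_1\in C_c^\infty(U;\mathbb S)$ with $\int\sigma:R_1=1$. Choose a compact connected set $U'\subset U$ containing the supports of $R$ and $R_1$.

For small $d>0$, let $\mathcal V$ be an open cover of $X$ that consists of $X\setminus U'$ and finitely many discs of radius $d$ in $U$. Call a compact set *scattered* if each of its components lies in a member of $\mathcal V$. A scattered set splits into finitely many disjoint compact pieces, each lying in a member of $\mathcal V$. Its sufficiently small compact neighbourhoods are therefore scattered too.

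*Step 1: a nearly uniaxial network.* We construct $\psi,v\in C_c^\infty(U)$ and a scattered set $B\supset\partial U$ with the following properties. The field $\tilde\sigma=\sigma+\operatorname{cof}\nabla^2\psi$ has values in $\overline{\mathcal W}$. On $U\setminus B$ it is positive definite and within $\eta$ of $\sigma_u$. Moreover,

$$\|\tilde\sigma-\sigma\|_{L^2}<d,\qquad |\Psi(\tilde\sigma)-\Psi(\sigma)-e(v)|<d.\tag{9}$$

Take a diffeomorphism $\Theta:\mathcal W\to\mathbb R^3$ and $t_0>0$ such that the matrices with $|\Theta|^2<t_0$ are positive definite and within $\eta$ of $\sigma_u$. The compact sets

$$B=\bar U\setminus\{x\in U\mid\sigma(x)\in\mathcal W,\ |\Theta(\sigma(x))|^2<b\}$$

decrease, as $b\to\infty$, to the union of $\partial U$ and a finite set. Fix $b>t_0$ for which $B$ is scattered. On $\mathcal W\times\mathbb S$ define

$$\Phi(\sigma,q)=|\Theta(\sigma)|^2+(b+1)d^{-2}|q-\Psi(\sigma)|^2 .$$

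This function has compact sublevel sets, and its only critical value is $0$.

Let $n_1,\dots,n_4$ be $(1,0),(0,1),(1,1),(1,-1)$, and let $s_i=n_i^\perp$. Let $\pi_i$ be the orthogonal projection of $\mathbb S\times\mathbb S$ onto

$$\{(\alpha\, s_i\otimes s_i,\ a\odot n_i)\mid\alpha\in\mathbb R,\ a\in\mathbb R^2\}.$$

If $\pi_i(N,N')=0$, then $s_i\cdot Ns_i=0$ and $N'n_i=0$. For a non-zero pair this happens for at most two indices. By compactness there is $m>0$ such that, at each point of $\{t_0/2\le\Phi\le b\}$, at least two indices satisfy $|\pi_i\nabla\Phi|^2>m$.

Start from $z=(\sigma,\Psi(\sigma))$ and $t=b$. Suppose that $B$ is scattered and $\Phi(z)<t$ on $U\setminus B$, where $t_0\le t\le b$. Take scattered compact sets $B',B''$ with $B\subset\operatorname{int}B'$ and $B'\subset\operatorname{int}B''$. Take $\chi\in C_c^\infty(U\setminus B;[0,1])$ equal to $1$ on $U\setminus B'$.

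For small $\lambda>0$, write

$$-\lambda\chi\,\pi_i\nabla\Phi(z)=(\alpha_is_i\otimes s_i,\ a_i\odot n_i).$$

Let $H$ be smooth and 1-periodic, with $h=H''$ satisfying $-\lambda\le h\le1=h(0)$. Add $j^{-2}\sum_i H(jx\cdot n_i)\alpha_i$ to $\psi$, and $j^{-1}\sum_i H'(jx\cdot n_i)a_i$ to $v$. Then $z=(\sigma+\operatorname{cof}\nabla^2\psi,\ \Psi(\sigma)+e(v))$ is replaced by

$$z^+=z-\lambda\chi\sum_ih(jx\cdot n_i)\,\pi_i\nabla\Phi(z)+O(1/j).$$

For large $j$, Taylor's formula gives $\Phi(z^+)\le\Phi(z)+C\lambda^2$ on $U\setminus B$, where $C$ depends only on $\Phi$ and $b$.

Call $i$ *good* at $x$ if $|\pi_i\nabla\Phi(z(x))|^2>m$ or $\Phi(z(x))<t_0/2$. Fix $\lambda$ small, depending only on $\Phi$, $t_0$ and $b$. Taylor's formula then gives $\Phi(z^+(x))<t-\lambda m/2$ whenever $x\in U\setminus B'$ and $jx\cdot n_i\in\mathbb Z$ for a good index $i$. Put

$$B^+=(B'\cap\bar U)\cup\{x\in U\setminus B'\mid\Phi(z^+(x))\ge t-\lambda m/2\}.$$

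Around each $x\in U\setminus B''$ there is a disc on which two fixed indices are good, with radius independent of $x$ and $j$. In that disc the two corresponding families of lines avoid $B^+$. A component of $B^+$ that is not contained in $B''$ therefore has diameter $O(1/j)$. So $B^+$ is scattered for large $j$.

After a number of steps determined by $\lambda$, we reach $t<t_0$. At every point that has been changed we have $\Phi<b+1$, which gives the second inequality in (9). The first follows because $\|h\|_{L^2(0,1)}$ may be chosen arbitrarily small.

*Step 2: moving $R$ into the network.* Take a smoothly bounded scattered neighbourhood of $B$. Those of its components that meet $U'$ lie in discs of radius $d$. Fill in their holes and keep the maximal resulting sets. These are disjoint closed Jordan domains $J_i$, whose interiors cover $B\cap U'$ and whose boundaries avoid $B$.

The set $(U'\cup\bigcup J_i)\setminus\bigcup\operatorname{int}J_i$ is connected, since $U'$ and each $\partial J_i$ are connected. It thus lies in one component $\Gamma$ of $U\setminus B$.

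Choose $x_i\in J_i$ and $\chi_i\in C_c^\infty(\operatorname{int}J_i;[0,1])$, equal to $1$ outside a thin collar of $\partial J_i$ compactly contained in $\Gamma$. With $v_0=-\sum\chi_iR(x_i)(x-x_i)$,

$$R+e(v_0)=R'+\sum_i\chi_i\,(R-R(x_i))=R'+O(d),\qquad R'\in C_c^\infty(\Gamma;\mathbb S).$$

Construct $R_1'$ from $R_1$ in the same way. By (9), $\int\tilde\sigma:R'=O(d)$ and $\int\tilde\sigma:R_1'=1+O(d)$, with constants independent of $d$. Hence $\int\tilde\sigma:(R'+\kappa R_1')=0$ for some $\kappa=O(d)$.

Since $\Gamma$ is connected, this integrand equals $\operatorname{div}V$ for some $V\in C_c^\infty(\Gamma;\mathbb R^2)$. The field

$$R''=R'+\kappa R_1'-e(\tilde\sigma^{-1}V)$$

is pointwise orthogonal to $\tilde\sigma$. It differs from $R$ by the strain of a compactly supported displacement and a term that is uniformly $O(d)$. Take $d$ small, and apply Lemma 4.2 to $\tilde\sigma$ and $R''$. □

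### 4.3. Safe clusters and their polarizations

A cluster $D$ is *safe at* $\Sigma$ if the elastic stress of $\mathbb R^2\setminus D$ under the load $\Sigma$ takes values in a compact subset of $\operatorname{int}K$. Let $\mathcal N\subset\operatorname{int}K$ be the set of loads at which some cluster is safe.

By Lemma 3.1, safety is an open condition on $\Sigma$. The set $\mathcal N$ is open, rotation invariant, and star-shaped about $0\in\mathcal N$. By Section 3.2 it contains every positive or negative definite $\Sigma$ with $\underline\sigma<\operatorname{tr}\Sigma<\bar\sigma$. Indeed, the stresses around the corresponding ellipse are convex combinations of matrices $(\operatorname{tr}\Sigma)\,t\otimes t$ with $|t|=1$.

**Proposition 4.3 (Polarizations)**

There is a smooth map $E_0:\mathcal N\to\mathbb S$ with the following property. For each non-zero $\Sigma\in\mathcal N$, $E_0(\Sigma)$ is a finite sum $\sum c_iM_{D_i}\Sigma$, where $c_i>0$, the $D_i$ are safe at $\Sigma$, and the matrices $M_{D_i}\Sigma$ span $\mathbb S$. For small $\delta$, the map $E_0$ is a law.

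*Proof*

Let $D\subset B_1$ be safe at $\Sigma\neq0$, and put $E=M_D\Sigma$. Consider the cluster $D\cup(D+y)$ for large $|y|$. We seek its eigenstrain by applying $\mu_D$, on each copy, to $\Sigma$ minus the projection of the other copy's eigenstrain. The coupling has norm $O(|y|^{-2})$, so a Neumann series solves this system. The doubled cluster is safe at $\Sigma$, and its polarization is

$$2E-2M_DG(y)E+O(|y|^{-3}).$$

Suppose that $N\ne0$ is orthogonal to the polarizations of all clusters safe at $\Sigma$. Then $N:E=0$ and $M_DN:G(\cdot)E\equiv0$. By (5), both $M_DN$ and $M_D\Sigma$ are multiples of $I$. Thus $N$ is a multiple of $\Sigma$, which contradicts $\Sigma:E>0$. The polarizations therefore span $\mathbb S$.

A finite spanning family stays safe and spanning near $\Sigma$, so $\sum M_{D_i}$ is a local choice of $E_0$. By compactness and homogeneity, one finite family spans at every non-zero load, and it is safe at all small loads. Adjoin its rotations through $2\pi/3$ and $4\pi/3$. Then $\sum M_{D_i}$ is symmetric and commutes with these rotations, so it is a scalar on trace-free matrices. Use this choice near $0$, and patch with a partition of unity. □

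From now on $\delta$ is fixed so that $E_0$ is a law and $\{|\sigma|\le\delta\}\subset\operatorname{int}K^\flat$.

### 4.4. Exact removal of a small eigenstrain

**Proposition 4.4**

Let $\mathcal C\subset\mathcal N\setminus\{0\}$ and $\mathcal C'\subset\operatorname{int}K$ be compact. There are $c_0,\beta_0>0$ such that the following holds for *every* perforation $\omega$ of $X$.

Let the stress field $\sigma$ have the eigenstrain $r$, both smooth on $\bar\omega$, with $r$ of compact support and $\sigma(\bar\omega)\subset\mathcal C'$. Suppose that on $\operatorname{supp}r$

$$\sigma\in\mathcal C,\qquad r=bE,\qquad 0\le b\le\beta_0,\qquad |E-E_0(\sigma)|\le c_0,$$

for some scalar function $b$ and field $E$. Then there is a perforation $\omega'\subset\omega$ whose elastic stress under the same load lies in a compact subset of $\operatorname{int}K$. If $r\not\equiv0$, then $\omega'\ne\omega$.

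*Proof*

*Step 1: constants.* For $S\in\mathcal C$, write $E_0(S)=\sum c_iM_{D_i}S$ as in Proposition 4.3, with the $D_i$ scaled into $B_1$. Choose $\eta_S>0$ so small that the following holds whenever the $g_i$ are regular on $B_2$, $|g_i-S|\le\eta_S$, and $|E-E_0(S)|\le\eta_S$.

1. There are weights $c_i'\in[c_i/2,2c_i]$, continuous in $(g,E)$, with $\sum c_i'\int\mu_{D_i}(g_i)=E$.
2. The values of $S'-\Pi\mu_{D_i}(g_i)$, for $|S'-S|\le\eta_S$, lie in a fixed compact subset of $\operatorname{int}K$.

The first is possible by the spanning property, and the second by safety. Cover $\mathcal C$ by finitely many of the sets

$$O_S=\{S'\in\mathcal N\mid |S'-S|<\eta_S/2,\ |E_0(S')-E_0(S)|<\eta_S/2\},$$

and put $c_0=\min\eta_S/4$. Below, $C$ depends only on these finitely many choices.

*Step 2: the boundary of $\omega$.* Near $\partial\omega$ let $y$ be the distance to the boundary, and put $n=\nabla y$ and $t=n^\perp$. Write $r=\alpha\,t\otimes t+a\odot n$. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Let $H''=1-\chi$ with $H(0)=H'(0)=0$.

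Put $\psi=\tau^2H(y/\tau)\alpha$ and $v=\tau H'(y/\tau)a$, each multiplied by a fixed cut-off equal to $1$ near $\partial\omega$. Then

$$\operatorname{cof}\nabla^2\psi+e(v)=(1-\chi(y/\tau))\,r+F_\tau,$$

where $F_\tau=O(\tau)$ and $\nabla F_\tau=O(1)$. By (6), $\Pi_\omega F_\tau\to0$ uniformly as $\tau\downarrow0$. Also $\Pi_\omega$ fixes $\operatorname{cof}\nabla^2\psi$ and annihilates $e(v)$.

For small $\tau$, the field $\tilde\sigma=\sigma+\Pi_\omega((1-\chi)r)$ is therefore within $C\beta_0$ of $\sigma$. It has the eigenstrain $\tilde r=\chi r$, whose support is compact in $\omega$.

*Step 3: the array.* Split $\tilde r=\sum r_k$ by a smooth partition of unity on a square lattice of spacing $\ell$. Keep only the indices with $r_k\ne0$. For small $\ell$,

$$\int r_k=b_k\ell^2E_k,\qquad 0<b_k\le\beta_0 ,$$

and we can assign to $k$ one of the chosen matrices $S$ with $|E_k-E_0(S)|\le\eta_S$ and $\sigma\in O_S$ on the $k$th cell. In this cell place one site $x_{ki}$ for each cluster $D_i$ belonging to $S$. All sites can be kept $4\kappa\ell$ apart, with $\kappa>0$ depending only on Step 1.

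Let $\mathcal G$ be the set of families $(g_{ki})$ of regular fields on $B_2$ with $|g_{ki}-S|\le\eta_S$. It is convex, and compact under locally uniform convergence. For $g\in\mathcal G$, take the weights $c'_{ki}$ of Step 1 for $E=E_k$, and put

$$a_{ki}=\ell\,(b_kc'_{ki})^{1/2},\qquad\mu_{ki}(x)=\mu_{D_i}(g_{ki})\Big(\frac{x-x_{ki}}{a_{ki}}\Big).$$

For small $\beta_0$ we have $2a_{ki}<\kappa\ell$. The essential point is that $\nu_k=\sum_i\mu_{ki}-r_k$ has integral zero for *every* $g\in\mathcal G$. Put

$$\nu=\sum_k\nu_k,\qquad\sigma^*=\tilde\sigma-\Pi_\omega\nu .$$

By (1), $\sigma^*$ has the eigenstrain $\sum\mu_{ki}$.

We have $\|\nu_k\|_{L^1}\le C\beta_0\ell^2$. At a distance $\rho\ge C\ell$ from its cell, $\nu_k$ therefore contributes at most $C\beta_0\ell^3/\rho^3$ to $\Pi_X\nu$. These contributions sum to at most $C\beta_0$.

For the boundedly many nearer cells,

$$\|\Pi_Xr_k\|_\infty\le C(\|r_k\|_\infty+\ell\|\nabla r_k\|_\infty)\le C\beta_0+o(1),$$

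and $|\Pi_X\mu_{ki}|\le C\beta_0$ outside $x_{ki}+B_{\kappa\ell}$. Inside that disc, $\Pi_X\mu_{ki}-\Pi\mu_{ki}=o(1)$. Here $o(1)$ refers to $\ell\downarrow0$ and is uniform in $g$.

Next, $\Pi_X\nu\to0$ with all derivatives on a fixed neighbourhood of the holes of $\omega$. Cutting off its Airy function there gives a divergence-free $F$ that tends to zero in $C^1$ and agrees with $\Pi_X\nu$ on the holes. Then

$$\Pi_\omega\nu=\Pi_\omega\Pi_X\nu=\Pi_X\nu-F+\Pi_\omega F=\Pi_X\nu+o(1)$$

by (6). Altogether, for small $\ell$,

$$|\sigma^*+\Pi\mu_{ki}-\sigma|\le C\beta_0\ \text{ on }x_{ki}+B_{\kappa\ell},\qquad |\sigma^*-\sigma|\le C\beta_0\ \text{ off these discs.}\tag{10}$$

*Step 4: the fixed point.* The fields

$$g^+_{ki}(x)=(\sigma^*+\Pi\mu_{ki})(x_{ki}+a_{ki}x)$$

are regular on $B_2$. By (10), $g^+\in\mathcal G$ if $\beta_0$ is small. The eigenstrains depend continuously on $g$ in $L^2$, so $g\mapsto g^+$ is continuous. The Schauder–Tychonoff theorem gives a fixed point.

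At a fixed point, Lemma 3.1 shows that $\sigma^*$ vanishes on each cluster $x_{ki}+a_{ki}D_i$. Its eigenstrain is supported in these clusters. Hence $\sigma^*$ is the elastic stress of the perforation obtained by removing them. By (10) and Step 1, its values lie in a compact subset of $\operatorname{int}K$. □

### 4.5. Loads at which holes can be drilled

**Proposition 4.5 (Growth of $\mathcal N$)**

Let $\Sigma\in\operatorname{int}K$ be diagonal and non-zero. Suppose that $\Sigma$ lies on the boundary of an open ball $\mathcal B\subset\mathcal N$ whose outward normal at $\Sigma$ is $N=\operatorname{diag}(N_1,-N_2)$, with $N_1,N_2>0$. Then $\Sigma\in\mathcal N$.

*Proof*

We may assume $0\notin\overline{\mathcal B}$. Put $E=e_1\odot e_2$, so that $\Sigma:E=0$.

*Step 1: two ellipses that shield each other.* Let $\rho_0=(1-|x|^2)_+$, and let $\theta$ be the polar angle of $\xi$. For $l\ge2$, the multiplier $\sin2l\theta$ maps $\rho_0$ to a function that vanishes on $B_1$. Indeed, the operator is $\operatorname{Im}(\partial_1+i\partial_2)^{2l}\Delta^{-l}$, and on $B_1$ the radial function $\Delta^{-l}\rho_0$ is a polynomial in $z\bar z$ of degree $l+1<2l$.

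The operator $\rho\mapsto N:\Pi(\rho E)$ has the symbol

$$k(\xi)=-\xi_1\xi_2(N_1\xi_2^2-N_2\xi_1^2)/|\xi|^4.$$

For $b>0$, the symbol $k(\xi_1,b\xi_2)$ has a uniformly convergent expansion in the functions $\sin2l\theta$, $l\ge1$. Its first coefficient is a non-zero multiple of

$$J(b)=\int_{|\xi|=1}\frac{\xi_1^2\xi_2^2\,(N_1b^2\xi_2^2-N_2\xi_1^2)}{(\xi_1^2+b^2\xi_2^2)^2}\,d\theta .$$

By dominated convergence, $J(b)\to-\pi N_2$ as $b\downarrow0$, and $b^2J(b)\to\pi N_1$ as $b\to\infty$. Choose $b$ with $J(b)=0$, and put $\rho_1(x)=\rho_0(x_1,bx_2)$. Then the continuous function $N:\Pi(\rho_1E)$ vanishes on the ellipse $\operatorname{supp}\rho_1$.

Far away this function equals $(\int\rho_1)\,N:G(x)E+O(|x|^{-3})$. The leading term is even, has mean zero on circles, and is not identically zero by (5). For a suitable distant translate $\rho_2$ of $\rho_1$ we therefore have

$$N:\Pi\big((\rho_1+\rho_2)E\big)>0\tag{11}$$

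on both supports. After mollification we may assume that $\rho_i\in C_c^\infty(U_i)$ and that (11) holds on $\bar U_1\cup\bar U_2$, where the $U_i$ are open ellipses with disjoint closures.

*Step 2: zero work.* Put

$$R_i=\rho_i(\tau E+\kappa_i\Sigma),\qquad\sigma^0=\Sigma-\Pi(R_1+R_2).$$

The two equations $\int\sigma^0:R_i=0$ read

$$\kappa_i|\Sigma|^2\int\rho_i=\int\Pi(R_1+R_2):R_i .$$

Their right-hand sides are quadratic in $(\tau,\kappa)$. For small $\tau$ they have a solution $\kappa=O(\tau^2)$, at which the Jacobian in $\kappa$ is invertible.

By (11) we can fix $\tau>0$ so that $\sigma^0(\bar U_i)\subset\mathcal B$ and all values of $\sigma^0$ lie in a compact subset of $\operatorname{int}K$. Take $\chi\in C_c^\infty(\{\sigma^0\in\mathcal B\};[0,1])$ equal to $1$ on $\bar U_1\cup\bar U_2$.

The set $\mathcal N\setminus\{0\}$ is connected. Attaching a thin tube to a ball slightly smaller than $\mathcal B$ gives an open set $\mathcal W$, diffeomorphic to $\mathbb R^3$, that contains $\sigma^0(\operatorname{supp}\chi)$ and $\sigma_u$, with $\overline{\mathcal W}\subset\mathcal N\setminus\{0\}$.

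*Step 3: replacing the eigenstrain by holes.* For small $\beta>0$, let

$$r=R_1+R_2+\beta\chi E_0(\sigma^0),\qquad\sigma=\Sigma-\Pi r.$$

By the implicit function theorem we can change $\kappa$ by $O(\beta)$ so that $\int\sigma:R_i=0$. Then $\sigma=\sigma^0+O(\beta)$ uniformly.

Apply Proposition 4.1 in each $U_i$, with $R=R_i$, $\Psi=\mathrm{id}+\beta E_0$ and $c=\beta^2$. The resulting field $\sigma'$ has the eigenstrain $r'=\sigma+r+e(v)-\sigma'$. By (7),

$$r'=\beta\chi\,\big(E_0(\sigma')+O(\beta)\big).$$

On $\operatorname{supp}r'$ the values of $\sigma'$ lie in $\overline{\mathcal W}\cup\mathcal A$, which does not depend on $\beta$. For small $\beta$, Proposition 4.4 yields a cluster that is safe at $\Sigma$. □

Let $\gamma_K$ denote the gauge of $K$, that is, the normalized equivalent stress.

**Theorem 4.6 (Least stress concentration)**

Under the assumptions of Section 1.2, $\operatorname{int}K^\flat\subset\mathcal N$. Consequently, if $\sigma_D$ is the elastic stress of $\mathbb R^2\setminus D$ under the load $\Sigma$, then

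$$\inf_{D\text{ a cluster}}\ \sup_x\gamma_K(\sigma_D(x))=\max\{\gamma_K(\Sigma),\ \gamma_K((\operatorname{tr}\Sigma)\,e_1\otimes e_1)\}.\tag{12}$$

*Proof*

The definite matrices in $\operatorname{int}K^\flat$ belong to $\mathcal N$. It remains to treat $\operatorname{diag}(a,b)\in\operatorname{int}K$ with $a\ge0\ge b$. Identify diagonal matrices with points $(\sigma_1,\sigma_2)$. By (2) and convexity, the rectangle $[0,a]\times[b,0]$ lies in $\operatorname{int}K^\flat$.

Put $f=e^{k(\sigma_1-a)}+e^{k(b-\sigma_2)}$. For large $k$, the compact set

$$Z=\{\sigma_1\ge0\ge\sigma_2,\ f\le2\}$$

also lies in $\operatorname{int}K^\flat$, and it contains $(a,b)$.

Suppose that $Z\not\subset\mathcal N$, and let $\Sigma$ minimize $f$ on $Z\setminus\mathcal N$. Then $\Sigma\ne0$, so its eigenvalues are distinct. As a function of the ordered eigenvalues, $f$ is smooth near $\Sigma$ in $\mathbb S$. Its gradient at $\Sigma$ is $\operatorname{diag}(N_1,-N_2)$ with $N_1,N_2>0$.

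A nearby matrix with $f<f(\Sigma)$ is either definite or a rotation of a point of $Z$. In both cases it belongs to $\mathcal N$. Proposition 4.5 now gives $\Sigma\in\mathcal N$, a contradiction.

The right-hand side of (12) is the gauge of $K^\flat$, so homogeneity gives "≤". Conversely, $\sigma_D\to\Sigma$ at infinity, $\operatorname{tr}\sigma_D$ is bounded and harmonic outside $D$, and $\sigma_D$ is uniaxial on $\partial D$. The maximum principle gives "≥". □

### 4.6. The optimal weight

**Theorem 4.7**

Let the material be isotropic, let $K$ satisfy the assumptions of Section 1.2, and let $0\neq\Sigma\in\operatorname{int}K$. Then (4) holds for every $\varepsilon>0$. Neither $w$ nor $w^\varepsilon$ changes if only designs with finitely many disjoint elliptic holes are admitted.

*Proof*

Clearly $w^\varepsilon\ge p(K,\Sigma)$, and the solid plate is feasible for $w$. By Proposition 3.2, the stress of any other feasible design lies in $K^\flat$, and so

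$$\underline\sigma<\underline\sigma|\omega|\le\operatorname{tr}\Sigma\le\bar\sigma|\omega|<\bar\sigma.$$

This proves the lower bounds and settles the case $w=1$.

For the upper bounds, let $K'$ be $K$ or $K^\flat$, with $\Sigma\in\operatorname{int}K'$. Let $\sigma^p$ be a competitor for $p(K',\Sigma)$, with void area $V=|\{\sigma^p=0\}|$.

*Step 1: round holes.* Fix $s<1$ close to $1$, and then a small $\theta>0$. A fine mollification of $(1-\theta)\sigma^p+\theta\Sigma$ has values in a compact subset of $\operatorname{int}K'$. Its norm is below $2\theta|\Sigma|$ on an open set of area at least $V-\theta$. Choose in this set finitely many disjoint closed discs of total area at least $V-2\theta$.

In each disc, normalize the Airy function to vanish to first order at the centre. Multiply it by a cut-off that equals $1$ near the rim and $0$ on the concentric disc of relative radius $s$. The new stress in the disc has norm at most $C_s\theta|\Sigma|$, so it lies in $\operatorname{int}K'$. We obtain a smooth stress field $\sigma$ on a perforation $\omega$ with round holes, and

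$$|\omega|\le1-s^2(V-2\theta).$$

*Step 2: general position.* Let $y$ be the distance to the holes. Add to the Airy function a small multiple of $y^2$, cut off away from the holes. Then $\sigma\ne0$ on and near $\partial\omega$, on the side of $\omega$.

On the remaining compact part of $\omega$, finitely many fields $\operatorname{cof}\nabla^2\psi_i$, with $\psi_i\in C_c^\infty(\omega)$, span $\mathbb S$ at every point. Since $\dim\mathbb S>2$, Sard's theorem shows that adding a small generic combination of them makes $\sigma\neq0$ on $\bar\omega$.

Both $\sigma(\bar\omega)$ and $\sigma_u$ lie in a shell $\{S\mid\rho_-<|S|<\rho_+(S/|S|)\}$, with $\rho_+$ smooth, whose closure is contained in $\operatorname{int}K'\setminus\{0\}$. Remove from the shell one ray that misses $\sigma_u$ and whose direction is a regular value of $\sigma/|\sigma|$. The remaining set $\mathcal W$ is diffeomorphic to $\mathbb R^3$. It contains $\sigma(x)$ for all but finitely many $x\in\bar\omega$.

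*Step 3: a uniformly small constitutive error.* Let $\Psi$ be a law defined near $\overline{\mathcal W}$, and let $c>0$. There is a smooth periodic $u_0$ with $e(u_0)=\Psi(\sigma)$ on $\partial\omega$. Indeed, on a circle a normal displacement produces any prescribed tangential strain, and the normal derivative supplies the other two components. Choose $\chi\in C_c^\infty(\omega)$ with

$$|(1-\chi)(e(u_0)-\Psi(\sigma))|<c.$$

Let $u_1$ be $\Sigma x$ plus a smooth periodic field, chosen to be locally constant near the holes. Then $\int\sigma:e(u_1)=|\Sigma|^2\neq0$. For a suitable $t$, the field

$$R=\chi\,(e(u_0)-\Psi(\sigma))+t\,e(u_1)\in C_c^\infty(\omega;\mathbb S)$$

therefore satisfies $\int\sigma:R=0$.

Apply Proposition 4.1 with $U=\omega$. It gives a perforation $\omega'\subset\omega$, a stress field $\sigma'$ on it, and $u=u_0+tu_1+v$ such that

$$\sigma'\in\overline{\mathcal W}\cup\mathcal A,\qquad|e(u)-\Psi(\sigma')|<2c\qquad\text{on }\omega'.\tag{13}$$

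*Step 4: conclusion.* For $K'=K$, take $\Psi=A$ and $c$ small. Then (13) implies (3), so $w^\varepsilon\le|\omega|$.

For $K'=K^\flat$, Theorem 4.6 shows that $\mathcal C=\overline{\mathcal W}\cup\mathcal A$ is a compact subset of $\mathcal N\setminus\{0\}$. Take $c_0$ and $\beta_0$ from Proposition 4.4, with $\mathcal C'=\mathcal C$. Then choose $\Psi=\mathrm{id}+\beta_0E_0$ and $2c=c_0\beta_0$.

The field $\sigma'$ has the eigenstrain $e(u)-\sigma'$, which by (13) satisfies the hypotheses of Proposition 4.4. Hence some perforation contained in $\omega'$ is feasible, and $w\le|\omega|$.

Finally, let $\theta\downarrow0$ and $s\uparrow1$, and take the infimum over $\sigma^p$. □

**Corollary 4.8**

The equality $\lim_{\varepsilon\downarrow0}w^\varepsilon(\Sigma)=w(\Sigma)$ holds for all non-zero $\Sigma\in\operatorname{int}K$ if and only if $K=K^\flat$.

*Proof*

Sufficiency follows from (4). If $K\neq K^\flat$, take $\Sigma\in\operatorname{int}K\setminus K^\flat$, so that $w(\Sigma)=1$.

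In a small disc about $0$, multiply the quadratic Airy function of $\Sigma$ by $\chi(L^{-1}\log|x|)$, where $\chi$ increases smoothly from $0$ to $1$ on $[-2,-1]$. The resulting stress is $\chi\Sigma+O(1/L)$. For large $L$ it lies in $K$, and it vanishes near $0$. Hence $p(K,\Sigma)<1$. □

*Remark 4.9*

Reference [1] also imposes a positive lower bound on the design. Filling the holes with a material of relative stiffness $x_0$ changes the left-hand side of (3) by $O(x_0)$ for fixed $(\omega,\sigma,u)$. The relaxed designs above thus remain feasible for sufficiently small lower bounds.

## 5. EXAMPLES

Let $K$ be the plane stress criterion of von Mises or of Tresca, with $\bar\sigma=-\underline\sigma=1$.

### 5.1. Equibiaxial tension

Let $\Sigma=tI$ with $0<t<1$. The periodic field $\operatorname{diag}(1_{\{0<x_2<t\}},1_{\{0<x_1<t\}})$ is divergence-free and $K$-valued. Hence $p(K,\Sigma)\le2t-t^2$.

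For $t<\frac12$, integrating the trace gives $p(K^\flat,\Sigma)\ge2t$. Equality follows by packing the cell with annuli of solid fraction $2t$. In an annulus of inner radius $a$, take the radial and hoop stresses $\frac12(1\mp a^2/|x|^2)$. Therefore

$$w(tI)=\min\{1,2t\},\qquad w^\varepsilon(tI)\le2t-t^2\quad\text{for all }\varepsilon>0 .$$

At $t=\frac12$ no Lipschitz design with a hole is feasible, yet the relaxed problem removes at least a quarter of the material.

### 5.2. Principal stresses of opposite signs

If $\det\Sigma\le0$, then $|\operatorname{tr}\Sigma|\le\gamma_K(\Sigma)$ for both criteria. By (12), some finite system of elliptic holes raises the peak equivalent stress by an arbitrarily small fraction. In particular, the infimum of the stress concentration factor in pure shear is $1$.

## 6. CONCLUSIONS AND FURTHER RESEARCH

For periodic isotropic plates under one load, and criteria satisfying (2), elastic design with pointwise stress constraints reduces to plastic design with a bound on the trace. Relaxing equilibrium in the energy norm discards exactly this bound. The convergence proved for trusses in Reference [1] therefore does not extend to plates with the von Mises or Tresca criterion.

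The construction uses many length scales and gives no useful bound on the number of holes. It concerns optimal values and says nothing about stationary points. Assumption (2) enters only in Theorem 4.6, and we do not know whether it can be dropped. Bounded design domains, several load cases and three-dimensional bodies are not covered.

## REFERENCES

1. Evgrafov A, Patriksson M. On the convergence of stationary sequences in topology optimization. *International Journal for Numerical Methods in Engineering* 2005; **64**:17–44.
2. Dorn WS, Gomory RE, Greenberg HJ. Automatic design of optimal structures. *Journal de Mécanique* 1964; **3**:25–52.
3. Cheng G, Guo X. ε-relaxed approach in structural topology optimization. *Structural Optimization* 1997; **13**:258–266.
4. Kohn RV, Strang G. Optimal design and relaxation of variational problems, I–III. *Communications on Pure and Applied Mathematics* 1986; **39**.
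5. Duysinx P, Bendsøe MP. Topology optimization of continuum structures with local stress constraints. *International Journal for Numerical Methods in Engineering* 1998; **43**:1453–1478.
6. Lipton R. Assessment of the local stress state through macroscopic variables. *Philosophical Transactions of the Royal Society A* 2003; **361**:921–946.
7. Chen Y, Rodriguez S, Moya B, Chinesta F. Stress-constrained topology optimization for metamaterial microstructure design. arXiv:2602.19662, 2026.
8. Cherepanov GP. Inverse problems of the plane theory of elasticity. *Journal of Applied Mathematics and Mechanics* 1974; **38**:915–931.
9. Banichuk NV. Optimality conditions in the problem of seeking the hole shapes in elastic bodies. *Journal of Applied Mathematics and Mechanics* 1977; **41**:946–951.
10. Grabovsky Y, Kohn RV. Microstructures minimizing the energy of a two phase elastic composite in two space dimensions. II: The Vigdergauz microstructure. *Journal of the Mechanics and Physics of Solids* 1995; **43**:949–972.
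11. Vigdergauz S. The stress-minimizing hole in an elastic plate under remote shear. *Journal of Mechanics of Materials and Structures* 2006; **1**:387–406.
12. Heywood RB. *Designing by Photoelasticity*. Chapman & Hall: London, 1952.
13. Milton GW, Serkov SK, Movchan AB. Realizable (average stress, average strain) pairs in a plate with holes. *SIAM Journal on Applied Mathematics* 2003; **63**:987–1028.
14. Milton GW, Camar-Eddine M. Near optimal pentamodes as a tool for guiding stress while minimizing compliance in 3d-printed materials: a complete solution to the weak G-closure problem for 3d-printed materials. arXiv:1712.02292.
15. Milton GW, Briane M, Harutyunyan D. On the possible effective elasticity tensors of 2-dimensional and 3-dimensional printed materials. arXiv:1606.03305.
16. Nash J. $C^1$ isometric imbeddings. *Annals of Mathematics* 1954; **60**:383–396.
17. Eshelby JD. The determination of the elastic field of an ellipsoidal inclusion, and related problems. *Proceedings of the Royal Society A* 1957; **241**:376–396.
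18. Agmon S, Douglis A, Nirenberg L. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions, II. *Communications on Pure and Applied Mathematics* 1964; **17**:35–92.
19. Hunt RA, Wheeden RL. On the boundary values of harmonic functions. *Transactions of the American Mathematical Society* 1968; **132**:307–322.
20. Dahlberg BEJ. Estimates of harmonic measure. *Archive for Rational Mechanics and Analysis* 1977; **65**:275–288.
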